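# Robust efficiency and affective interdependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of non-explosive purely affective interaction are known to be Pareto optimal. We prove a converse. A continuous game on compact, path-connected action sets is induced by such an interaction if and only if it is *robustly efficient*: Nash equilibria are Pareto optimal, and strict equilibria strictly so, under every finite restriction of actions and every change in the signs of utility functions. These games coincide with the continuous games of love and hate on such sets. They have pure equilibria, all with the same utility levels.

For differentiable, monotone and convex preferences with arbitrary consumption externalities, under social non-satiation, the first welfare theorem holds for all technologies, individual delivery costs included, if and only if externalities are purely affective, in implicit form, and spiteful. In smooth exchange economies with non-explosive affection, it holds at all endowments if and only if aggregate expenditure is strictly increasing in utility levels.

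## 1 Introduction

*Purely affective interaction* is interaction in which one person matters to another only through how well off she is. Ray and Vohra (2020) showed that the games it induces under a coherence condition, the *games of love and hate*, have only Pareto optimal equilibria. Heifetz, Minelli and Polemarchakis (2023), henceforth HMP, reached this conclusion for smooth interactions with non-explosive mutual affection. Optimality is exceptional: it fails in generic games, by Dubey (1986), and in generic economies with externalities, by Geanakoplos and Polemarchakis (2008). Is pure affection one exception among many, or is it what optimality requires?

We start from utility functions defined on profiles of actions, with no affective structure, and derive that structure from welfare properties. The optimality of affective equilibria survives restrictions of the action sets and changes in the signs of utility functions. Theorem 1 shows that this robustness, together with strict optimality of strict equilibria, characterizes non-explosive pure affection among continuous games on compact, path-connected action sets. The representation is global and needs neither convexity nor differentiability. On this domain, coherence and non-explosiveness therefore define the same games. The proof also shows that pure equilibria exist, that their utility levels are unique, and that no coalition gains from commitment. Without sign changes, immunity to coalitions still forces a differentiable game to be purely affective near regular profiles (Theorem 2).

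For economies, Winter (1969) and Dufwenberg, Heidhues, Kirchsteiger, Riedel and Sobel (2011) gave conditions for the second welfare theorem. Parks (1991) obtained the first welfare theorem for separable, non-benevolent preferences. Li, Zenou and Zhou (2026) characterized the efficiency of a given interior equilibrium through the network of marginal externalities. Theorem 3 assumes no separability and determines all the externalities under which the first welfare theorem holds for every technology, where technologies include individual delivery costs. Under differentiability, monotonicity, convexity and social non-satiation, they are exactly the spiteful affective ones, in implicit form.

HMP end by asking which affective economies have optimal competitive allocations. Theorem 4 answers this for smooth exchange economies as endowments vary. Proposition 2 treats a single equilibrium under concavity.

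## 2 Purely affective interaction

The set of individuals is $N=\{1,\dots,n\}$, and a *game* is a map
$$U:X=\prod_i X_i\to\mathbb R^n .$$
Strategies are pure throughout. For vectors, $u<v$ means $u\le v$ and $u\ne v$, while $u\ll v$ means strict inequality in every coordinate. The gain from a unilateral move to $a\in X_i$ is
$$\Delta_i(x,a)=U_i(a,x_{-i})-U_i(x).$$

A *purely affective interaction* consists of functions $V_i:X_i\times\mathbb R^{n-1}\to\mathbb R$. A pair $(x,u)$ is *consistent* if $u_i=V_i(x_i,u_{-i})$ for all $i$. The interaction *induces* $U$ if, for every $x$, the only utility profile consistent with $x$ is $U(x)$.

The interaction is *non-explosive* if, for every consistent $(x,u)$ and every $t\in\mathbb R^n$ with $t\neq u$,
$$(t_i-u_i)\bigl(t_i-V_i(x_i,t_{-i})\bigr)>0\quad\text{for some } i. \tag{1}$$
HMP assume that $V$ is smooth and that $I-J$ is everywhere a P-matrix, that is, has positive principal minors. Here $J$ is the Jacobian of $V$ with respect to utility levels. Their assumption implies (1), which is how they interpret it. Indeed, a differentiable map $F:\mathbb R^n\to\mathbb R^n$ with P-matrix Jacobians satisfies $\max_i(t_i-u_i)(F_i(t)-F_i(u))>0$ for $t\ne u$ (Gale and Nikaido, 1965; Nikaido, 1968, Theorem 20.5).

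Fixing the actions of a nonempty coalition $S\subseteq N$, and arbitrary utility levels outside $S$, turns $V$ into a map $f:\mathbb R^S\to\mathbb R^S$. We call $V$ *fully coherent* if every such map is continuous, has exactly one fixed point, and satisfies $\|f(u)\|_\infty<\|u\|_\infty$ whenever $\|u\|_\infty$ is large. This combines the coherence and sub-coherence of Ray and Vohra. A game induced by a fully coherent interaction is a *game of love and hate*.

**Ray–Vohra Theorem** [Ray and Vohra (2020)]. *Every Nash equilibrium of a game of love and hate is Pareto optimal.*

Of their growth condition we use only that bounded maps satisfy it and that sign changes preserve it.

A *variant* of $U$ has nonempty finite action sets $Y_i\subseteq X_i$ and utility functions $s_iU_i$, with $s_i\in\{1,-1\}$. The game $U$ is *robustly efficient* if, in every variant,

- every Nash equilibrium is Pareto optimal, and
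- every strict Nash equilibrium is strictly Pareto optimal: each other profile leaves someone worse off.

Sign changes enter because the class to be characterized is closed under them. Replacing $u_i$ by $-u_i$ exchanges love and hate in the relations that involve $i$.

**Assumption 1.** Each $X_i$ is a nonempty, compact, path-connected metric space, and $U$ is continuous.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $U$ is robustly efficient.*

*(b) $U$ is induced by a non-explosive purely affective interaction.*

*(c) $U$ is a game of love and hate.*

*When they hold, a single bounded and continuous interaction serves in both (b) and (c).*

The main task is to construct $V$ from (a). The game specifies utility levels only on $U(X)$, whereas $V$ must be defined, continuous and non-explosive at all utility levels. We define $V_i(a,t_{-i})$ as the utility that $i$ obtains from $a$ when every other individual $j$ tries to bring her own utility as close as possible to $t_j$. Most of the proof shows that this is well defined.

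### No reversal

A game has *no reversal* if, for all $x,y\in X$,
$$\Delta_i(x,y_i)\bigl(U_i(y)-U_i(x)\bigr)\le0\quad\text{for all } i \tag{2}$$
implies that $U(y)=U(x)$ and that $\Delta_i(x,y_i)=0$ for all $i$. This is an analog, for games, of the P-function property of Moré and Rheinboldt (1973). The next three lemmas do not use Assumption 1.

**Lemma 1.** *A game is robustly efficient if and only if it has no reversal.*

*Proof.* Suppose there is no reversal. If $x$ is an equilibrium of a variant and a profile $y$ of that variant leaves nobody worse off, then (2) holds. Hence $U(y)=U(x)$ and all $\Delta_i(x,y_i)$ vanish. If $x$ is strict, this forces $y=x$.

Conversely, let $U$ be robustly efficient. Given (2), choose signs with
$$s_i\Delta_i(x,y_i)\le0\le s_i\bigl(U_i(y)-U_i(x)\bigr).$$
Then $x$ is an equilibrium of the variant with action sets $\{x_i,y_i\}$, and $y$ leaves nobody worse off. Therefore
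$$\text{(2) implies } U(y)=U(x). \tag{3}$$

It remains to show that $U(y)=U(x)$ implies $\Delta_i(x,y_i)=0$ for all $i$. We use induction on the number of coordinates in which $x$ and $y$ differ. The case $x=y$ is trivial.

If $x\ne y$, some $j$ with $x_j\ne y_j$ has $\Delta_j(x,y_j)=0$. Otherwise, for suitable signs, $x$ would be a strict equilibrium on $\prod_i\{x_i,y_i\}$ that is not strictly Pareto optimal. Let $x'=(y_j,x_{-j})$. By (3), $U(x')=U(x)=U(y)$, so by induction $\Delta_i(x',y_i)=0$ for all $i$. Also $\Delta_j(x',x_j)=0$. For $i\neq j$, we can thus apply (3) to the pair $x'$, $(y_i,x_{-i})$. This gives $U(y_i,x_{-i})=U(x')=U(x)$, and so $\Delta_i(x,y_i)=0$. ∎

**Lemma 2.** *Suppose a non-explosive interaction $V$ induces $U$. Then, for $u=U(x)$,*
$$\operatorname{sgn}\Delta_i(x,a)=\operatorname{sgn}\bigl(V_i(a,u_{-i})-u_i\bigr), \tag{4}$$
*and $U$ has no reversal.*

*Proof.* Let $v=U(a,x_{-i})$. If $V_i(a,u_{-i})=u_i$, then $v=u$. Otherwise $v\ne u$, and we apply (1) to the consistent pair $((a,x_{-i}),v)$ with $t=u$. The products vanish for all individuals other than $i$. Hence $(u_i-v_i)(u_i-V_i(a,u_{-i}))>0$, which proves (4).

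If $U(y)\ne u$, apply (1) to $(y,U(y))$ with $t=u$. By (4), condition (2) fails. If $U(y)=u$, then $V_i(y_i,u_{-i})=u_i$ for all $i$, and (4) gives $\Delta_i(x,y_i)=0$. ∎

**Lemma 3.** *Suppose $U$ has no reversal.*

*(i) If $\Delta_i(x,a)=0$, then $U(a,x_{-i})=U(x)$.*

*(ii) If $U(x)=U(x')$, then $\operatorname{sgn}\Delta_i(x,a)=\operatorname{sgn}\Delta_i(x',a)$ for all $i$ and $a$.*

*Proof.* For (i), take $y=(a,x_{-i})$ in (2). For (ii), no reversal gives $\Delta_j(x,x'_j)=0$ for all $j$. Take $y=(a,x'_{-i})$. The products in (2) vanish for $j\ne i$, and the product for $i$ is $\Delta_i(x,a)\Delta_i(x',a)$. Either it is positive or, by no reversal, both factors are zero. ∎

### Utility targets

In this subsection, Assumption 1 holds and $U$ has no reversal.

A *box* is a product $Y=\prod_iY_i$ of nonempty, compact, path-connected sets $Y_i\subseteq X_i$. Individual $i$ is *active* if $Y_i$ is not a singleton. For a *target* $t\in\mathbb R^n$, she is *settled* at $x$ if
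$$\bigl(t_i-U_i(x)\bigr)\Delta_i(x,a)\le0\quad\text{for all }a\in Y_i. \tag{5}$$
That is, she has no move in the direction of her target. A profile $x\in Y$ *solves* $(Y,t)$ if everyone is settled at $x$. We use three observations.

First, inactive individuals are settled at every profile of the box, and a solution remains a solution in any smaller box that contains it.

Second, by Lemma 3(ii), whether $i$ is settled at $x$ depends only on $Y_i$, $t_i$ and $U(x)$.

Third, let the target vary continuously with a parameter $\tau$, and let $Y_i^\tau=\{\phi_i(\tau,r):r\in K_i\}$, with $\phi_i$ continuous and $K_i$ compact. Membership in the box and the inequalities (5) pass to limits. Hence the set of pairs $(\tau,x)$ such that $x$ is a solution at $\tau$ is closed. If solutions exist at every $\tau$ and share one utility profile, compactness of $X$ makes that profile continuous in $\tau$.

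For a specified individual $k$, write $Y[a]$ for the box in which $Y_k$ is replaced by $\{a\}$.

**Proposition 1.** *For every box $Y$ and target $t$:*

*(i) The problem $(Y,t)$ has a solution, and all its solutions have the same utility profile.*

*(ii) For every $k$ and $a,b\in Y_k$, if $x$ solves $(Y[a],t)$ and $y$ solves $(Y[b],t)$, then*
$$\operatorname{sgn}\Delta_k(x,b)=\operatorname{sgn}\bigl(U_k(y)-U_k(x)\bigr).$$

Part (ii) says that the reactions of others never overturn an individual's comparison of two actions. The induction below resembles arguments for unique sink orientations of cubes (Szabó and Welzl, 2001). Here the orientation is obtained by a deformation along paths.

*Proof.* We use induction on the number $m$ of active individuals. The case $m=0$ is trivial, and for inactive $k$ part (ii) follows from (i). Assume (i) for boxes with fewer than $m$ active individuals, and let $Y$ have $m$.

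*Step 1: antisymmetry.* Let $k$ be active, let $x,y$ be as in (ii), and suppose $U(x)\ne U(y)$. We show that
$$\Delta_k(x,b)\,\Delta_k(y,a)<0. \tag{6}$$

First, $\Delta_k(x,b)\ne0$. Otherwise $(b,x_{-k})$ has utility profile $U(x)$, by Lemma 3(i). It then solves $(Y[b],t)$, by the second observation, and induction gives $U(y)=U(x)$.

For each $i\ne k$, choose a path $\gamma_i:[0,1]\to Y_i$ from $x_i$ to $y_i$, and put
$$Z^\tau=\{b\}\times\prod_{i\ne k}\gamma_i([0,\tau]).$$
By induction, $(Z^\tau,t)$ has solutions, with a common utility profile $v(\tau)$. By the third observation, $v$ is continuous and the set $\Gamma$ of pairs $(\tau,z)$ with $z$ solving $(Z^\tau,t)$ is compact. The profile $(b,x_{-k})$ is a solution at $\tau=0$, and $y$ is a solution at $\tau=1$.

For every $(\tau,z)\in\Gamma$,
$$U(z)\ne U(x)\quad\text{and}\quad\Delta_k(z,a)\ne0. \tag{7}$$
Indeed, if $U(z)=U(x)$, Lemma 3(ii) gives $\Delta_k(x,b)$ the sign of $\Delta_k(z,b)=0$, which we have excluded. If $\Delta_k(z,a)=0$, then $(a,z_{-k})$ has utility profile $U(z)$ and solves $(Z^\tau[a],t)$. But $x$ also solves that problem, so induction gives $U(z)=U(x)$.

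By Lemma 3(ii), the sign of $\Delta_k(z,a)$ on $\Gamma$ depends only on $\tau$. By (7) and compactness of $\Gamma$, the values of $\tau$ at which it is positive and those at which it is negative form two disjoint closed sets that cover $[0,1]$. The sign is therefore constant. At $\tau=0$ it is the sign of $-\Delta_k(x,b)$, and at $\tau=1$ that of $\Delta_k(y,a)$. This proves (6).

*Step 2: uniqueness.* Suppose $x$ and $y$ solve $(Y,t)$ and $U(x)\ne U(y)$. Step 1 applies to every active $k$, with $a=x_k$ and $b=y_k$. If $\Delta_k(x,y_k)>0$, then $\Delta_k(y,x_k)<0$. Since $k$ is settled at both profiles,
$$U_k(y)\le t_k\le U_k(x).$$
If $\Delta_k(x,y_k)<0$, the reverse inequalities hold. For inactive $k$, $\Delta_k(x,y_k)=0$. Thus (2) holds, and no reversal gives $U(x)=U(y)$, a contradiction. Uniqueness now holds for all targets and all boxes with at most $m$ active individuals.

*Step 3: part (ii).* Let $k$ be active. If $U(x)=U(y)$, Lemma 3(ii) gives $\Delta_k(x,b)$ the sign of $\Delta_k(y,b)=0$, as required. Otherwise, use the deformation of Step 1.

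Suppose $U_k(z)=U_k(x)$ for some $(\tau,z)\in\Gamma$. Replace $t_k$ by this common value. Then both $x$ and $z$ solve the problem on the box $Y_k\times\prod_{i\ne k}\gamma_i([0,\tau])$. Step 2 gives $U(z)=U(x)$, contrary to (7).

So the continuous function $v_k(\tau)-U_k(x)$ never vanishes. Its values at $0$ and $1$ are $\Delta_k(x,b)$ and $U_k(y)-U_k(x)$, which therefore have the same sign.

*Step 4: existence.* Fix an active $k$, and let $w(a)$ be her utility at the solutions of $(Y[a],t)$. The function $w$ is continuous, so $w(Y_k)$ is a compact interval. Choose $a$ so that $w(a)$ is the point of this interval nearest to $t_k$. Then
$$\bigl(t_k-w(a)\bigr)\bigl(w(b)-w(a)\bigr)\le0\quad\text{for all }b\in Y_k.$$
By (ii), $k$ is settled, relative to $Y_k$, at any solution of $(Y[a],t)$. Such a profile solves $(Y,t)$. ∎

### The affective representation

*Proof of Theorem 1.* Lemmas 1 and 2 show that (b) implies (a).

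Suppose (c) holds, with interaction $V$. A variant is induced by the fully coherent interaction $s_iV_i\bigl(x_i,(s_ju_j)_{j\ne i}\bigr)$. Its equilibria are Pareto optimal by the Ray–Vohra Theorem. If $x$ is a strict equilibrium and $y$ leaves nobody worse off, then $U(y)=U(x)$. This utility profile is consistent with every $(y_i,x_{-i})$, so all $\Delta_i(x,y_i)$ vanish and $y=x$. Hence (c) implies (a).

Now assume (a), so that $U$ has no reversal. Define $V_i(a,t_{-i})$ as the utility of $i$ at the solutions of $(\{a\}\times X_{-i},t)$. This problem does not depend on $t_i$. By Proposition 1(i) and the third observation, $V_i$ is well defined and continuous, and it is bounded because $U$ is. Every $x$ solves $(\{x_i\}\times X_{-i},U(x))$, so $(x,U(x))$ is consistent.

For any $t$, let $x$ solve $(X,t)$ and put $u=U(x)$. Then $x$ also solves $(\{x_i\}\times X_{-i},t)$, and Proposition 1(ii) gives
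$$\operatorname{sgn}\bigl(V_i(a,t_{-i})-u_i\bigr)=\operatorname{sgn}\Delta_i(x,a)\quad\text{for all } i \text{ and } a. \tag{8}$$

*Non-explosiveness.* Let $z\in X$ and $t\ne U(z)$, with $x,u$ as above. We claim that
$$\bigl(t_i-U_i(z)\bigr)\bigl(t_i-V_i(z_i,t_{-i})\bigr)>0\quad\text{for some } i. \tag{9}$$
If $u=U(z)$, then all $\Delta_i(x,z_i)$ vanish. By (8), the products in (9) equal $(t_i-U_i(z))^2$, and one of them is positive.

If $u\ne U(z)$, no reversal provides an $i$ for whom $\Delta_i(x,z_i)$ and $U_i(z)-u_i$ have the same nonzero sign. Suppose both are positive. Since $i$ is settled, $t_i\le u_i$. Both $U_i(z)$ and, by (8), $V_i(z_i,t_{-i})$ exceed $u_i$, so (9) holds. The negative case is symmetric.

By (9), no $t\ne U(z)$ is consistent with $z$. Thus $V$ induces $U$ and is non-explosive, which proves (b).

*Full coherence.* Fix $S$, actions $z_S$ and utility levels $t_{-S}$. The resulting map of $\mathbb R^S$ is bounded and continuous, so it has a fixed point by Brouwer's theorem. Let $t_S$ be any fixed point, put $t=(t_S,t_{-S})$, and take $x,u$ as above.

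For $i\in S$, (8) shows that $\Delta_i(x,z_i)$ has the sign of $t_i-u_i$. Since $i$ is settled, both are zero. No reversal then gives $U(z_S,x_{-S})=u$. By the second observation, $(z_S,x_{-S})$ solves $(\{z_S\}\times X_{-S},t)$. This problem does not depend on $t_S$, so Proposition 1(i) determines $u$, and with it $t_S=u_S$. The fixed point is unique, which proves (c). ∎

Action sets in HMP are open subsets of Euclidean spaces. If they are connected, any two profiles lie in a box. By Lemma 1, a continuous game on such sets is robustly efficient if and only if its restriction to every box is a game of love and hate. In particular, HMP exhibit interactions that violate the growth condition of Ray and Vohra. On every box, the games these induce have another representation that satisfies it.

**Corollary 1.** *Under Assumption 1, a game of love and hate has a Nash equilibrium $x^*$. Moreover, let $S\subseteq N$, and let $y$ be a profile at which every individual outside $S$ plays a best reply. If $U_i(y)\ge U_i(x^*)$ for all $i\in S$, then $U(y)=U(x^*)$.*

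*Proof.* When $t_i>\max U_i$, individual $i$ is settled exactly when she plays a best reply. Existence follows from Proposition 1(i). For the second claim, take $t_i=U_i(y)$ for $i\in S$ and $t_i>\max U_i$ otherwise. Both $x^*$ and $y$ solve $(X,t)$, so their utility profiles agree. ∎

For $S=\emptyset$, this says that all equilibria yield the same utility levels. For $S=N$, it is Pareto optimality. In general, no coalition can improve on equilibrium by committing to actions and letting the others respond.

### Local representation without sign changes

Sign changes are not needed for a local representation, provided coalitions can deviate. Call an equilibrium *strong* if no coalition can deviate so as to benefit some member and harm no member.

**Theorem 2.** *Let the $X_i$ be open subsets of Euclidean spaces and let $U$ be continuously differentiable. Suppose every Nash equilibrium of every restriction to finite action sets is strong. Let $\bar x$ be a profile at which $DU$ has rank $n$ and, for every $i$, $D_{x_i}U_i\ne0$ and $D_{x_{-i}}U_{-i}$ has rank $n-1$.*

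*Then there are locally defined, continuously differentiable functions $V_i(x_i,u_{-i})$ such that a pair $(x,u)$ near $(\bar x,U(\bar x))$ is consistent if and only if $u=U(x)$.*

*Proof.* If $\Delta_j(x,a)=0$, both $x$ and $(a,x_{-j})$ are equilibria of the restriction to these two profiles. If some $k$ preferred one of them, the coalition $\{j,k\}$ would deviate from the other. So $U(a,x_{-j})=U(x)$, a form of the non-bossiness of Satterthwaite and Sonnenschein (1981).

Near $\bar x$, therefore, $D_{x_j}U$ has rank one for every $j$, and $D_{x_{-i}}U$ has rank at most $n-1$. Its row $i$ is then a linear combination of its other rows, which are independent. Thus $DU_i$ vanishes on the kernel of the derivative of the submersion $x\mapsto(x_i,U_{-i}(x))$. It follows that, locally, $U_i(x)=V_i(x_i,U_{-i}(x))$ with $V_i$ continuously differentiable.

Differentiation shows that $(I-J)DU$ is the block-diagonal matrix with rows $D_{x_i}V_i$. None of these rows is zero, because $I-J$ has unit diagonal and $DU$ has rank $n$. The product therefore has rank $n$, and $I-J$ is invertible. The implicit function theorem gives local uniqueness of the consistent utility profile. ∎

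## 3 Examples

Theorem 1 fails without the sign changes, without the clause on strict equilibria, and on disconnected action sets.

**Example 1 (Sign changes).** On $[0,1]^2$, let
$$U_1=x_1+2x_2,\qquad U_2=2x_1+x_2.$$
In every finite restriction, the unique equilibrium is the unique best profile for both individuals. Now take signs $(1,-1)$ and actions $\{0,1\}$. The equilibrium $(1,0)$ yields utilities $(1,-2)$, while $(0,1)$ yields $(2,-1)$. So $U$ is not a game of love and hate. It is induced by $V_i=-3x_i+2u_j$, but this mutual love is explosive.

**Example 2 (Strict equilibria).** On $[0,1]^2$, let $U_1=U_2=x_1+x_2$. In a variant with equal signs, the equilibrium maximizes the common utility. With opposite signs, every profile is Pareto optimal. However, with signs $(1,-1)$ and actions $\{0,1\}$, the strict equilibrium $(1,0)$ yields the same utilities as $(0,1)$. Again $U$ is not a game of love and hate.

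**Example 3 (Connectedness).** Consider the battle of the sexes
$$\begin{array}{c|cc} &\alpha&\beta\\ \hline \alpha&2,\,1&0,\,-1\\ \beta&-1,\,0&1,\,2\end{array}$$
It has no reversal. Every unilateral move changes the mover's utility. For the joint moves from $(\alpha,\alpha)$, $(\beta,\beta)$, $(\alpha,\beta)$ and $(\beta,\alpha)$, condition (2) fails for individual 1, 2, 2 and 1, respectively.

Suppose a continuous non-explosive interaction induced this game. Consistency gives $V_1(\alpha,1)=V_2(\beta,1)=2$, and (4) gives $V_1(\alpha,2)<1$ and $V_2(\beta,2)<1$. Choose $r_0\in(1,2)$ with $V_2(\beta,r_0)=1$. The function $h(r)=V_1(\alpha,V_2(\beta,r))$ satisfies $h(1)<1$ and $h(r_0)=2>r_0$. It therefore has a fixed point greater than $1$, which contradicts $U_1(\alpha,\beta)=0$.

## 4 Economies with affective interaction

There are $L$ goods, $X_i=\mathbb R^L_{++}$, and $U_i$ may depend on the entire allocation. The set of attainable utility profiles, with resources unconstrained, is $\mathcal U=U(X)$.

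**Assumption 2.** $U$ is continuously differentiable. Each $U_i$ is quasi-concave in $x_i$, and its gradient with respect to $x_i$, denoted $g_i(x)$, is strictly positive in every coordinate.

**Assumption 3** (Social non-satiation). For every $x$, there is a direction $d$, not necessarily feasible, with $DU(x)d\gg0$.

A *technology* consists of a set $T\subseteq\mathbb R^L$ of aggregate supplies and, for each $i$, a diagonal matrix $\Theta_i$ of positive delivery coefficients. Consumption of $x_i$ uses up $\Theta_ix_i$, and $x$ is *feasible* if $\sum_i\Theta_ix_i\in T$.

A feasible allocation $x$ is *competitive*, for some distribution of wealth, if there are prices $p\gg0$ such that

- $\sum_i\Theta_ix_i$ maximizes $p\cdot z$ over $z\in T$, and
- each $x_i$ maximizes $U_i(a,x_{-i})$ subject to $p\cdot\Theta_ia\le p\cdot\Theta_ix_i$.

Externalities are *purely affective and spiteful, in implicit form*, if there are continuous functions $G_i:X_i\times\mathcal U\to\mathbb R$, strictly increasing in $x_i$ and nonincreasing in $u$, such that, on $X\times\mathcal U$,
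$$U(x)=u\iff G_i(x_i,u)=0\ \text{ for all } i. \tag{10}$$
What an individual needs to consume then depends on others only through their welfare, and it never falls when their welfare rises. Indifference to others is included. Where $G_i$ is continuously differentiable and $\partial G_i/\partial u_i\ne0$, her equation can be solved locally as $u_i=V_i(x_i,u_{-i})$, with $\partial V_i/\partial u_j\le0$.

**Theorem 3.** *Under Assumptions 2 and 3, competitive allocations are Pareto optimal for every technology if and only if externalities are purely affective and spiteful, in implicit form. In that case, $\mathcal U$ is open and the $G_i$ can be taken continuously differentiable.*

*Proof. Sufficiency.* Let $x$ be competitive, $u=U(x)$, and $U(y)>u$. Then $G_i(y_i,u)\ge0$ for all $i$, and by (10) one inequality is strict. For small $r>0$, we have $ry_i\ll x_i$ and so $G_i(ry_i,u)<0$. Hence $G_i(r_iy_i,u)=0$ for some $r_i\in(0,1]$, not all equal to $1$.

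By (10), $U(r_iy_i,x_{-i})=u$. Since $U_i$ is strictly increasing in own consumption, $r_iy_i$ costs at least as much as $x_i$. So $y$ costs strictly more than $x$ in the aggregate and is not feasible.

*Necessity.* Fix $x$ and $m\in\mathbb R^n_{++}$. Let $\Theta_i$ have diagonal $m_ig_i(x)$, let $p=(1,\dots,1)$, and let
$$T=\Bigl\{z:\ p\cdot z\le\sum_im_i\,g_i(x)\cdot x_i\Bigr\}.$$
By Assumption 2, $x$ is competitive. Hence $U(y)>U(x)$ implies $\sum_im_i\,g_i(x)\cdot(y_i-x_i)>0$. As $m$ is arbitrary, no term of the sum is negative. By Assumption 3, any $y$ is a limit of allocations that everyone prefers to $y$. Therefore
$$U(y)\ge U(x)\ \implies\ g_i(x)\cdot(y_i-x_i)\ge0\ \text{ for all } i. \tag{11}$$

Let $DU(x)d=0$ and $DU(x)d^0\gg0$. For $\eta>0$ and small $\varepsilon>0$, (11) applies to $y=x+\varepsilon(\pm d+\eta d^0)$. Letting $\eta\to0$ gives $g_i(x)\cdot d_i=0$ for all $i$. These $n$ equations are independent, and the kernel of $DU(x)$ has codimension at most $n$. Thus
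$$\ker DU(x)=\{d:\ g_i(x)\cdot d_i=0\text{ for all } i\}. \tag{12}$$
In particular, $U$ is a submersion and $\mathcal U$ is open.

For $a\in X_i$, monotonicity gives a unique $\rho=\rho_i(x,a)>0$ with $\Delta_i(x,\rho a)=0$. The function $\rho_i$ is strictly decreasing in $a$ and, by the implicit function theorem, continuously differentiable. By (12), the map $a\mapsto U(\rho_i(x,a)a,x_{-i})$ has zero derivative. Evaluating it at $a=x_i$ shows that
$$U\bigl(\rho_i(x,a)a,\,x_{-i}\bigr)=U(x)\quad\text{for all }a. \tag{13}$$

Now let $U(y)\ge U(x)$. By (13), we may apply (11) to $x'=(\rho_i(x,a)a,x_{-i})$ and $y'=(\rho_i(y,a)a,y_{-i})$. Since $g_i(x')\cdot a>0$, this gives $\rho_i(y,a)\ge\rho_i(x,a)$. Consequently,
$$G_i\bigl(a,U(x)\bigr)=-\log\rho_i(x,a)$$
is well defined, nonincreasing in utility levels, and strictly increasing in $a$. It is continuously differentiable because the submersion $U$ has continuously differentiable local right inverses.

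If $U(x)=u$, then $G_i(x_i,u)=0$ for all $i$. Conversely, suppose $G_i(y_i,u)=0$ for all $i$, and take $x$ with $U(x)=u$. Replace the $x_i$ by the $y_i$ one at a time. By (13), the utility profile remains $u$ at each step. So $U(y)=u$, and (10) holds. ∎

The implicit form cannot be avoided. Take one good and four individuals. Let $M$ be the symmetric matrix with zero diagonal, $M_{12}=M_{34}=3$, and remaining off-diagonal entries $1$. The diagonal entries of $M^{-1}$ equal $2/15$, so $U(x)=M^{-1}(\log x_i)_i$ satisfies Assumptions 2 and 3. It satisfies (10) with $G_i=\log x_i-(Mu)_i$. Yet $x_i$ and $u_{-i}$ do not determine $u_i$.

### The case of exchange economies

In an *exchange economy*, every $\Theta_i$ is the identity and $T=\{z:z\le\omega\}$ for an aggregate endowment $\omega$. When only endowments vary, some love is compatible with optimality.

**Assumption 4.** $U$ is induced by a twice continuously differentiable interaction $V$ for which $I-J$ is everywhere a P-matrix. Each $V_i$ is quasi-concave in $x_i$, with $D_{x_i}V_i\gg0$.

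By the implicit function theorem,
$$(I-J)\,DU(x)\,d=\bigl(D_{x_i}V_i\cdot d_i\bigr)_i , \tag{14}$$
so $U$ is a submersion and $\mathcal U$ is open. By (4), the bundles that $i$ finds at least as good as $x_i$ depend only on $u=U(x)$. They form the set
$$P_i(u)=\{a\in X_i:\ V_i(a,u_{-i})\ge u_i\}.$$

Also by (4), at a competitive allocation $x_i$ maximizes $V_i(\cdot,u_{-i})$ on the budget set. Hence $p=c_iD_{x_i}V_i$ for some $c_i>0$. Define $\lambda=(I-J)^{\top}c$, that is,
$$\lambda_j=c_j-\sum_{i\ne j}c_i\frac{\partial V_i}{\partial u_j}.$$
This is the cost of a marginal increase in the welfare of $j$, less what the others together would pay for it. The condition $\lambda\ge0$ treats each person's welfare as a public good, in the spirit of Hochman and Rodgers (1969). Note that $\lambda\ne0$, since $I-J$ is invertible.

A feasible allocation is *weakly Pareto optimal* if no feasible allocation is better for everyone.

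**Proposition 2.** *Under Assumption 4, $\lambda\ge0$ at every weakly Pareto optimal competitive allocation of an exchange economy. If each $V_i$ is also jointly concave in its arguments, a competitive allocation is weakly Pareto optimal if and only if $\lambda\ge0$, and it is Pareto optimal if $\lambda\gg0$.*

*Proof.* If some $\lambda_j<0$, choose $\delta\gg0$ with $\lambda\cdot\delta<0$. Let $d_i$ change only the first good, with $p\cdot d_i=c_i((I-J)\delta)_i$. By (14), $DU(x)d=\delta$, while $\sum_ip\cdot d_i=\lambda\cdot\delta<0$. So $x+\varepsilon d$ is feasible and better for everyone when $\varepsilon>0$ is small.

Under concavity, for feasible $y$ and $v=U(y)$,
$$v_i-u_i\le\frac{p\cdot(y_i-x_i)}{c_i}+\sum_{j\ne i}J_{ij}(v_j-u_j).$$
Multiplying by $c_i$ and summing gives $\lambda\cdot(v-u)\le0$. This excludes $v\gg u$ if $\lambda\ge0$, and it excludes $v>u$ if $\lambda\gg0$. ∎

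In the Romeo and Juliet economy of HMP, money enters linearly and the coefficients of affection are $a$ and $b$, with $ab<1$. There $\lambda=(1-b,1-a)$. So an interior equilibrium is weakly Pareto optimal exactly when $a\le1$ and $b\le1$. HMP had noted that the strict inequalities suffice for optimality.

The characterization over all endowments needs no concavity in utility levels. It uses the usual conditions on smooth preferences.

**Assumption 5.** The upper contour sets of $V_i(\cdot,u_{-i})$ are closed in $\mathbb R^L$, and its Hessian is negative definite on the hyperplane orthogonal to its gradient.

For $p\gg0$ and $u\in\mathcal U$, *aggregate expenditure* is
$$E(p,u)=\sum_i\min\{p\cdot a:\ a\in P_i(u)\}.$$

**Theorem 4.** *Under Assumptions 4 and 5:*

*(i) Competitive allocations of exchange economies are Pareto optimal at every endowment if and only if $E(p,v)>E(p,u)$ for all $p\gg0$ and all $v>u$ in $\mathcal U$.*

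*(ii) If $\mathcal U$ is convex, they are weakly Pareto optimal at every endowment if and only if $\lambda\ge0$ at each of them.*

The set $\mathcal U$ is convex when affection is linearly separable, $V_i=f_i(x_i)+\sum_{j\ne i}a_{ij}u_j$. It is all of $\mathbb R^n$ when every $V_i(\cdot,u_{-i})$ has range $\mathbb R$.

*Proof.* If $x$ is competitive at prices $p$ and $y$ is feasible, then
$$E(p,U(y))\le\sum_ip\cdot y_i\le\sum_ip\cdot x_i=E(p,U(x)). \tag{15}$$
This proves sufficiency in (i).

For necessity, let $v>u$ in $\mathcal U$, and consider the Scitovsky (1942) set $C(u)=\sum_iP_i(u)$. It is convex, and it is closed because its summands are closed and bounded below. Let $\omega=\sum_ix_i$, with $x_i\in P_i(u)$, be a boundary point. Some $q\ne0$ supports $C(u)$ at $\omega$, so each $x_i$ minimizes $q\cdot a$ on $P_i(u)$. Hence $V_i(x_i,u_{-i})=u_i$, and $q$ is a positive multiple of $D_{x_i}V_i$. Thus $U(x)=u$, and $x$ is competitive at the endowment $\omega$.

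Suppose also that $\omega=\sum_iy_i$ with $y_i\in P_i(v)$. Scaling each $y_i$ down until $V_i(y_i,v_{-i})=v_i$ gives a feasible allocation with utility profile $v$. This contradicts the optimality of $x$.

So the convex set $C(v)$ misses the boundary of $C(u)$. The two sets meet, since both contain all vectors with sufficiently large coordinates. Therefore $C(v)$ lies in the interior of $C(u)$. For $p\gg0$, the minimum of $p\cdot z$ on $C(v)$ is attained, and so $E(p,v)>E(p,u)$.

In (ii), necessity follows from Proposition 2. For sufficiency, let $h_i(p,u)$ minimize $p\cdot a$ on $P_i(u)$. By Assumption 5 and the implicit function theorem, $h_i$ is unique and continuously differentiable. The allocation $h(p,u)$ has utility profile $u$ and is competitive at the endowment $\sum_ih_i(p,u)$. Differentiating $V_i(h_i(p,u),u_{-i})=u_i$ gives
$$p\cdot\frac{\partial h_i}{\partial u_j}=c_i(I-J)_{ij}.$$
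Summing over $i$ yields $D_uE=\lambda$, which is nonnegative and nonzero throughout $\mathcal U$. If $v\gg u$ in $\mathcal U$, integration along the segment from $u$ to $v$ gives $E(p,v)>E(p,u)$. Weak Pareto optimality follows from (15). ∎
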